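\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\BRM}{\mathrm{BRM}}
\newcommand{\HRM}{\mathrm{HRM}}
\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\XA}{\mathrm{XA}}

\title{Bounds on the Price of Robustness in Auctions\\ with Convex Perceived Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When payments enter utilities linearly, Myerson's optimal auction is
\emph{robust}: it is truthful in dominant strategies and ex-post individually
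rational. Greenwald, Oyakawa, and Syrgkanis showed that robustness costs revenue
when bidders perceive their payments through a convex function. In their
quadratic example, the ratio of Bayesian to robust revenue is about $1.015$, and
they asked how large it can be with more types. We study this ratio for one
divisible good and independent bidders with finite type spaces.

Over all convex increasing perceived payments, the worst-case cost of ex-post
individual rationality alone, with incentive constraints still Bayesian, is a
factor of exactly $1/(1-e^{-\gamma}/2)\approx1.390$, where $\gamma$ is Euler's
constant. The same number is the exact worst-case ratio of Bayesian to robust
revenue when each bidder has at most one positive type. With two bidders and any
number of types, the worst-case ratio is exactly $4/3$. With any number of
bidders and types, it is at most $20/13\approx1.538$. This improves on the bound
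$e/(e-1)\approx1.582$ given by known methods, but leaves the exact value open.

For quadratic perceived payments, the worst-case ratio lies between $1.10$ and
$1.294$. The upper bound comes from an auction that is written in closed form in
terms of a solution to the ex-ante relaxation.
\end{abstract}

\tableofcontents

\section{Introduction}

Myerson~\cite{Myerson} solved the revenue-maximization problem for independent
bidders with utilities $u_i=v_ix_i-p_i$, where $v_i$ is a private value, $x_i$
an allocation, and $p_i$ a payment. He required incentive compatibility and
individual rationality only in expectation over the other bidders' values, yet
his auction satisfies both at every profile of values. In this paper, we ask how
much revenue these stronger properties cost when utilities take the form
$u_i=v_ix_i-q_i(p_i)$, for a convex ``perceived payment'' function $q_i$.

This is the model of Greenwald, Oyakawa, and Syrgkanis~\cite{GOS16}. Their
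leading application is procurement. A government divides a fixed subsidy among
energy producers, and producer $i$ receives a share $x_i$ in return for $p_i$
units of energy, which cost it $q_i(p_i)/v_i$ to make. They prove that an optimal
Bayesian auction can fix each bidder's payment as a function of her own type
alone. A producer may then have to deliver its full quota even when it receives
none of the subsidy. A robust auction rules this out, and they give an instance
with two bidders, two types, and $q_i(p)=p^2$ in which Bayesian revenue exceeds
robust revenue by a factor of about $1.015$. They leave open how this factor
grows with the number of types~\cite[Remark~4.2]{GOS16}. They also propose
closed-form heuristics for the robust problem, without worst-case guarantees.

\paragraph{Summary of Results}
Throughout, there is one divisible good, types are independent and finitely
supported, and each $q_i$ is convex and strictly increasing, with $q_i(0)=0$.
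Distributions and perceived payment functions may differ across bidders, and we
do not assume regularity. We write $\BRM$ and $\RRM$ for optimal Bayesian and
robust revenue. We write $\HRM$ for the optimum of a hybrid problem, in which
incentive compatibility is Bayesian but individual rationality is ex post. Let
\[
c_*=1-\tfrac12e^{-\gamma}\approx0.7193,
\]
where $\gamma$ is Euler's constant. We prove the following about the supremum of
each ratio over the indicated instances.

\begin{center}
\begin{tabular}{llll}
\hline
Instances & Ratio & Supremum & Result\\
\hline
all & $\BRM/\HRM$ & exactly $1/c_*$ & Theorem~\ref{thm:hybrid}\\
at most one positive type each & $\BRM/\RRM$ & exactly $1/c_*$ & Corollary~\ref{cor:binary}\\
two bidders & $\BRM/\RRM$ & exactly $4/3$ & Corollary~\ref{cor:two}\\
all & $\BRM/\RRM$ & in $[1/c_*,\,20/13]$ & Theorem~\ref{thm:general}\\
$q_i(p)=p^2$ & $\BRM/\RRM$ & in $(1.10,\,1.294)$ & Corollary~\ref{cor:quadratic}\\
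\hline
\end{tabular}
\end{center}

The last line shows that the ratio in the question of~\cite{GOS16} stays bounded,
however many types and bidders there are. We do not determine the exact supremum
in the last two lines.

The constant $c_*$ arises as follows. Suppose we try to give every bidder her
Bayesian \emph{interim} allocation at every profile. The total demand has mean at
most one, but it sometimes exceeds the supply. Because the interim allocations
come from a feasible auction, this total cannot be too variable. We show that the
worst case is the Dickman distribution, for which a fraction $c_*$ of the demand
can be met.

With many types, dominant strategies impose a further difficulty: whatever is
offered to a low type must also be offered to every higher type. We handle this
with a rule that assigns the two halves of the good separately.

\paragraph{Related Work}
With linear payments and independent one-dimensional types, Bayesian and
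dominant-strategy implementation are equivalent~\cite{MV,GGKMS}. Gaps between the
two are known once budgets are present; see Feng and Hartline~\cite{FH} for
welfare, and Belloni, \emph{et al.}~\cite{BLMS} for procurement.
Zhang~\cite{Zhang} studies the form of optimal Bayesian contests with convex
costs. In a sequel to~\cite{GOS16}, Greenwald, \emph{et al.}~\cite{GOS17} give
robust auctions with constant-factor guarantees for $q_i(p)=p^d$, $d\ge2$,
assuming identically distributed values with a monotone hazard rate.

The strongest earlier bounds that we know of compare an auction with the ex-ante
relaxation, in which supply is limited only in expectation. Alaei~\cite{Alaei}
gives a general reduction of this kind that loses a factor of two for a single
unit. The correlation gap~\cite{Yan} and contention resolution~\cite{FV,CVZ,LS}
lose a factor of $e/(e-1)$, and Feng, Hartline, and Li~\cite{FHL} use this
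approach to obtain dominant-strategy auctions for non-linear bidders. These
methods readily give $\RRM\ge(1-1/e)\BRM$ in our model, so we regard that bound
as known. No comparison with the ex-ante relaxation can improve it
(Remark~\ref{rem:barrier}). The first four lines of the table are all stronger.
Apart from the two-bidder bound, they rely on Border's
inequalities~\cite{Border} for interim allocations.

We borrow several tools. Lemma~\ref{lem:orders} is the usual duality argument for
contention resolution~\cite{CVZ}. Lemma~\ref{lem:whole} is the fair contention
resolution bound of Feige and Vondr\'ak~\cite{FV}, applied to our model. The rule
in Section~\ref{sec:closed} is an averaged form of the random-order scheme of Lee
and Singla~\cite{LS}; what we add there is the analysis for power payments.

\section{Our Model}

There are $n$ bidders and one unit of a divisible good. Bidder $i$ has a type
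$v_i$ in $T_i=\{z_{i,1}<\dots<z_{i,M_i}\}\subset[0,\infty)$. Types are
independent, and $z\in T_i$ has probability $f_i(z)>0$. We view $v_i$ as a
non-increasing function of a \textbf{quantile} $\omega_i$, where the quantiles
are independent and uniform on $(0,1)$.

An auction maps each profile $\vv=(v_i,\vv_{-i})$ to allocations $x_i(\vv)\ge0$
and payments $p_i(\vv)\ge0$. Bidder $i$'s utility is $v_ix_i-q_i(p_i)$, where
$q_i:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, and $q_i(0)=0$.
We abbreviate the \textbf{perceived payment} $q_i(p_i(\vv))$ by $q_i(\vv)$. The
inverse $g_i=q_i^{-1}$ is concave and increasing, with $g_i(0)=0$. Hence
\begin{equation}\label{eq:chord}
g_i(\alpha t)\ge\alpha\,g_i(t),\qquad 0\le\alpha\le1,\ t\ge0.
\end{equation}
We write $y^+=\max\{y,0\}$.

\subsection{Constraints}

An auction is \textbf{incentive compatible} (IC) and \textbf{individually
rational} (IR), respectively, if for all $i$, $\vv$, and $w\in T_i$,
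\[
v_ix_i(\vv)-q_i(\vv)\ge v_ix_i(w,\vv_{-i})-q_i(w,\vv_{-i})
\qquad\text{and}\qquad
v_ix_i(\vv)-q_i(\vv)\ge0 .
\]
The Bayesian versions, BIC and BIR, require the same inequalities after taking
expectations over $\vv_{-i}$. An auction is \textbf{ex-post feasible} (XP) if
$\sum_ix_i(\vv)\le1$ for all $\vv$. As in~\cite{GOS16}, these constraints concern
the shares $x_i(\vv)$. When we describe an allocation rule by a random procedure,
each bidder receives her expected share, so all our auctions are deterministic.

\subsection{Revenue Maximization}

Revenue is $\E[\sum_ip_i(\vv)]$. Its maximum over XP auctions is denoted by
$\RRM$ under IC and IR, by $\HRM$ under BIC and IR, and by $\BRM$ under BIC and
BIR. Thus
\[
\RRM\le\HRM\le\BRM .
\]
When forming ratios, we exclude the trivial case in which all types are zero.

\section{Myerson's Payment Formula}

We first recall the discrete payment formula. We then use it to reduce our
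revenue comparisons to questions about allocations.

\begin{lemma}[Myerson~\cite{Myerson}]\label{lem:myerson}
Let $0\le z_1<\dots<z_M$ and $x_0=0$, and let $x_1,\dots,x_M\ge0$. If
$z_kx_k-t_k\ge\max\{0,z_kx_l-t_l\}$ for all $1\le k,l\le M$, then
$x_1\le\dots\le x_M$, and
\begin{equation}\label{eq:payment}
t_k\le\sum_{j\le k}z_j(x_j-x_{j-1}).
\end{equation}
Conversely, if $x_1\le\dots\le x_M$ and \eqref{eq:payment} holds with equality,
then all these constraints hold.
\end{lemma}

\begin{proof}
Adding the two constraints between a pair of types gives monotonicity. The
constraints also give $t_1\le z_1x_1$ and $t_k-t_{k-1}\le z_k(x_k-x_{k-1})$,
which sum to \eqref{eq:payment}. Under equality,
$z_kx_l-t_l=\sum_{j\le l}(z_k-z_j)(x_j-x_{j-1})$. This is largest at $l=k$, where
it is non-negative.
\end{proof}

We call the right-hand side of \eqref{eq:payment} the \textbf{Myerson payment}.
In a BIC and BIR auction, the interim allocation
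$\hat x_i(v_i)=\E_{\vv_{-i}}[x_i(\vv)]$ is monotone, and the interim perceived
payment is at most the Myerson payment $\hat q_i(v_i)$ of $\hat x_i$. By Jensen's
inequality, the interim actual payment is at most $g_i(\hat q_i(v_i))$. Charging
exactly this amount at every $\vv_{-i}$ satisfies BIC and BIR. This argument, due
to~\cite[Section~6]{GOS16}, shows that
\begin{equation}\label{eq:brm}
\BRM=\sum_i\E\big[g_i(\hat q_i(v_i))\big]
\end{equation}
for some XP allocation rule whose interim allocations $\hat x_i$ are monotone. We
fix such a rule, and let $m_i=\E[\hat x_i(v_i)]$. Then $\sum_im_i\le1$.

If each event $B_i$ is determined by $\omega_i$, then
$\E[\hat x_i\one_{B_i}]=\E[x_i\one_{B_i}]$. Ex-post feasibility therefore gives
\textbf{Border's inequalities}~\cite{Border}:
\begin{equation}\label{eq:border}
\sum_i\E\big[\hat x_i(v_i)\one_{B_i}\big]\le1-\prod_i\big(1-\Pr[B_i]\big).
\end{equation}

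To compare a robust auction with \eqref{eq:brm}, it suffices to compare the
increments of the two allocation rules. Let $\hat\delta_{i,k}$ and
$\delta_{i,k}(\vv_{-i})$ be the increases in $\hat x_i$ and in
$x_i(\cdot,\vv_{-i})$ from type $z_{i,k-1}$ to type $z_{i,k}$. For $k=1$, they are
the allocations to the lowest type.

\begin{lemma}\label{lem:increments}
Suppose that an XP allocation rule satisfies, for all $i$, $k$, and $\vv_{-i}$,
\[
0\le\delta_{i,k}(\vv_{-i})\le\hat\delta_{i,k}
\qquad\text{and}\qquad
\E[\delta_{i,k}]\ge c\,\hat\delta_{i,k}.
\]
Then $\RRM\ge c\,\BRM$.
\end{lemma}

\begin{proof}
The rule is monotone, so Myerson payments make it IC and IR. These payments
satisfy $0\le q_i(\vv)\le\hat q_i(v_i)$ and
$\E_{\vv_{-i}}[q_i(\vv)]\ge c\,\hat q_i(v_i)$. By \eqref{eq:chord},
$\E_{\vv_{-i}}[g_i(q_i(\vv))]\ge c\,g_i(\hat q_i(v_i))$. Now apply
\eqref{eq:brm}.
\end{proof}

We will build allocation rules by averaging over priority orders.

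\begin{lemma}\label{lem:orders}
Let $\mathcal E$ be a finite set, and let $y\in\mathbb R^{\mathcal E}$. Suppose
that for every linear order $\sigma$ of $\mathcal E$, a vector $y^\sigma$
satisfies $\sum_{e\in A}y^\sigma_e\ge\sum_{e\in A}y_e$ for every prefix $A$ of
$\sigma$. Then some convex combination of the vectors $y^\sigma$ is at least $y$
in every coordinate.
\end{lemma}

\begin{proof}
Otherwise, a separating hyperplane gives a vector $w\ge0$ with
$w\cdot y>w\cdot y^\sigma$ for all $\sigma$. Let $\sigma$ sort $w$ in
non-increasing order. Then $w$ is a non-negative combination of the indicator
vectors of the prefixes of $\sigma$. So $w\cdot y^\sigma\ge w\cdot y$, a
contradiction.
\end{proof}

\section{Robust vs.\ Bayesian Optimal Auctions}\label{sec:examples}

We begin with the instances behind our lower bounds. Both are described, in the
limit, by the Poisson process on $(0,1]$ with intensity $du/u$.

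An interval $(a,b]$ contains no point of this process with probability $a/b$, and
the expected sum of its points is $b-a$. In decreasing order, the points are
$U_1,U_1U_2,\dots$, where the $U_j$ are independent and uniform on $(0,1)$. Let
$D_a$ be the sum of the points in $(a,1]$, and let $D=D_0$. The variable $D$ has
the \textbf{Dickman distribution}. We use one classical fact about it: its
density equals $e^{-\gamma}$ on $[0,1]$~\cite[Chapter~4]{ABT}. Since $\E[D]=1$,
\begin{equation}\label{eq:dickman}
\E[(D-1)^+]=\E[(1-D)^+]=\tfrac12e^{-\gamma},
\qquad
\E[\min\{1,D\}]=c_* .
\end{equation}

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with
$\Pr[\xi_i=1]=1/i$. For $r\in\{1,2\}$, the sum $\sum_i(i/n)^r\xi_i$ converges in
distribution to the sum of the $r$th powers of the points. Indeed, its Laplace
transform satisfies
\[
\prod_{i=1}^n\Big(1-\frac{1-e^{-t(i/n)^r}}{i}\Big)
\longrightarrow
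\exp\Big(-\int_0^1\big(1-e^{-tu^r}\big)\frac{du}{u}\Big),
\]
because each subtracted term is at most $t/n$, and their total is a Riemann sum.

In both examples, bidder $i$ has a positive value exactly when $\xi_i=1$. The
Bayesian auction gives the whole good to the highest-numbered bidder with a
positive value. The interim allocation of bidder $i$'s positive type is then
$\prod_{j>i}(1-1/j)=i/n$.

\begin{example}[Piecewise-linear payments]\label{ex:kink}
Let $v_i=\xi_i$. For $0<\epsilon<1$, let $q_i$ have slope $1$ up to $i/n$, and
slope $1/\epsilon$ thereafter. The Bayesian auction earns $\sum_i(1/i)(i/n)=1$.

Under IR, $p_i\le g_i(\xi_ix_i)\le\xi_i\min\{x_i,i/n\}+\epsilon x_i$. Therefore
\[
\RRM\le\HRM\le\E\Big[\min\Big\{1,\sum_i\frac in\,\xi_i\Big\}\Big]+\epsilon .
\]
For $n=2$, the expectation is $3/4$. As $n\to\infty$, it tends to $c_*$, by
\eqref{eq:dickman}. \qed
\end{example}

\begin{example}[Quadratic payments]\label{ex:quadratic}
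Let $v_i=(i/n)^2\xi_i$ and $q_i(p)=p^2$. The Bayesian auction earns
$\sum_i(1/i)(i/n)^{3/2}$, which tends to $2/3$.

By IR and the Cauchy--Schwarz inequality,
$\RRM\le\E[(\sum_iv_i)^{1/2}]$. Since $\E[\sum_iv_i]\le1$, the square roots are
uniformly integrable. So this bound tends to $\E[\sqrt V]$, where $V$ is the sum
of the squared points. Factoring out the largest point gives
$\E[\sqrt V]=\frac12\E[\sqrt{1+V}]$.

The $k$th cumulant of $V$ is $\int_0^1u^{2k}\,du/u=1/(2k)$. So $V$ has mean $1/2$,
variance $1/4$, and third central moment $1/6$. The square root lies below its
cubic Taylor polynomial at $3/2$, and hence
\[
\E[\sqrt V]\le\frac12\sqrt{\frac32}\,\Big(1-\frac1{72}+\frac1{324}\Big)<0.6058 .
\]
It follows that $\BRM/\RRM>1.10$ for all large $n$. \qed
\end{example}

\section{The Price of Individual Rationality}\label{sec:ir}

We now show that Example~\ref{ex:kink} is the worst case for the hybrid problem.
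First, we bound the expected overflow of the truncated sums $D_a$. Second, we
deduce the same bound for every sum of interim allocations.

\begin{lemma}\label{lem:truncated}
For all $a\in[0,1]$, $\E[(D_a-1)^+]\le(1-c_*)(1-a)$.
\end{lemma}

\begin{proof}
Let $\Gamma(a)=\E[(D_a-1)^+]$. By \eqref{eq:dickman},
$\Gamma(0)=1-c_*\approx0.2807$.

Suppose that $a\ge1/2$. Any finitely many numbers $u_j\in[0,1]$ satisfy
\[
\sum_ju_j-\sum_{j<k}u_ju_k\le1-\prod_j(1-u_j)\le1,
\]
so $(\sum_ju_j-1)^+\le\sum_{j<k}u_ju_k$. For the points in $(a,1]$, the last sum
has mean $(1-a)^2/2$. Therefore $\Gamma(a)\le(1-a)/4\le\Gamma(0)(1-a)$.

Now suppose that $0<a<1/2$. The variable $D-D_a$ has mean $a$ and is independent
of $D_a$. The largest point $W$ in $(0,a]$ is uniform on $(0,a)$, and is also
independent of $D_a$. By Jensen's inequality,
\[
\Gamma(0)-\Gamma(a)\ge\E\big[(D_a+a-1)^+-(D_a-1)^+\big]=a\Pr[D_a+W>1].
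\]
If the two largest points sum to more than one, then the largest exceeds $a$, so
both are counted in $D_a+W$. Hence
\[
\Pr[D_a+W>1]\ge\Pr[U_1+U_1U_2>1]=\int_{1/2}^1\Big(2-\frac1u\Big)du=1-\ln2 .
\]
Since $1-\ln2>0.3>\Gamma(0)$, we conclude that $\Gamma(a)\le\Gamma(0)(1-a)$.
\end{proof}

Let $\mathcal E=\{(i,z):z\in T_i\}$ be the set of bidder--type pairs. For
$A\subseteq\mathcal E$, let $\rho(A)$ be the probability that $(i,v_i)\in A$ for
some $i$.

\begin{lemma}\label{lem:overflow}
Let functions $s_i:T_i\to[0,\infty)$ satisfy
$\sum_{(i,z)\in A}f_i(z)s_i(z)\le\rho(A)$ for all $A\subseteq\mathcal E$. Then
$S=\sum_is_i(v_i)$ satisfies $\E[\min\{1,S\}]\ge c_*\E[S]$.
\end{lemma}

\begin{proof}
We must show that $\E[(S-1)^+]-(1-c_*)\E[S]\le0$. The left-hand side is convex in
the vector $y$ with entries $y_{(i,z)}=f_i(z)s_i(z)$. So we may assume that $y$ is
a vertex of the polytope defined by the hypothesis.

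The function $\rho$ is monotone and submodular, so this polytope is a
polymatroid. By Edmonds' theorem~\cite{Edmonds}, each vertex comes from a list of
distinct pairs $e_1,\dots,e_r$, as follows. With $a_l=1-\rho(\{e_1,\dots,e_l\})$,
we have $y_{e_l}=a_{l-1}-a_l$, and $y$ vanishes off the list. We may end the list
as soon as $a_l=0$. Let $a=a_r$, so that $\E[S]=1-a$.

Let $\theta_{j,l}$ be the probability that $(j,v_j)$ is not among
$e_1,\dots,e_l$. Then $a_l=\prod_j\theta_{j,l}$. If $e_l=(i,z)$, it follows that
\begin{equation}\label{eq:vertex}
s_i(z)=\prod_{j\ne i}\theta_{j,l-1}
\qquad\text{and}\qquad
\frac{a_l}{a_{l-1}}=\frac{\theta_{i,l}}{\theta_{i,l-1}} .
\end{equation}
Assign the interval $(a_l,a_{l-1}]$ to the pair $e_l$. Let $D^{(i)}$ be the sum of
the Poisson points in the intervals assigned to bidder $i$'s pairs. These
variables are independent, they sum to $D_a$, and $\E[D^{(i)}]=\E[s_i(v_i)]$. We
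claim that
\begin{equation}\label{eq:cx}
\E[(s_i(v_i)-t)^+]\le\E[(D^{(i)}-t)^+]\qquad\text{for all }t\in\mathbb R .
\end{equation}

For $t<0$, this follows from equality of the means. For $t\ge0$, let
$B=\{z:s_i(z)>t\}$. By the first identity in \eqref{eq:vertex}, $B$ is an initial
segment of bidder $i$'s listed types. Let $G$ be the event that some point falls
in an interval assigned to one of these types. The second identity in
\eqref{eq:vertex} telescopes to give $\Pr[G]=\Pr[v_i\in B]$. The sum of the points
in these intervals vanishes outside $G$. Its mean is their total length, which is
$\E[s_i(v_i)\one_{v_i\in B}]$. Therefore
\[
\E[(D^{(i)}-t)^+]\ge\E[(D^{(i)}-t)\one_G]
\ge\E[(s_i(v_i)-t)\one_{v_i\in B}]=\E[(s_i(v_i)-t)^+],
\]
which proves \eqref{eq:cx}.

Take the Poisson process to be independent of the types. Replace the summands
$s_i(v_i)$ by $D^{(i)}$ one at a time, each time conditioning on the other
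summands and applying \eqref{eq:cx}. Together with Lemma~\ref{lem:truncated}, this
gives
\[
\E[(S-1)^+]\le\E[(D_a-1)^+]\le(1-c_*)\E[S].\qedhere
\]
\end{proof}

With these two lemmas, we can ration the Bayesian interim allocations so that
every type of every bidder keeps the same fraction on average.

\begin{theorem}\label{thm:hybrid}
For independent bidders with finite type spaces and convex increasing perceived
payments,
\[
\HRM\ge\Big(1-\frac{e^{-\gamma}}2\Big)\BRM .
\]
No larger constant holds for all instances.
\end{theorem}

\begin{proof}
Fix an order of $\mathcal E$. At profile $\vv$, serve the bidders in the order of
their pairs $(i,v_i)$. Give each the smaller of $\hat x_i(v_i)$ and the remaining
supply.

The pairs in a prefix $A$ together receive $\min\{1,\sum_is_i(v_i)\}$, where
$s_i(z)=\hat x_i(z)\one_{(i,z)\in A}$. By \eqref{eq:border},
Lemma~\ref{lem:overflow} applies to these functions. So in expectation, the
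prefix receives at least $c_*\sum_{(i,z)\in A}f_i(z)\hat x_i(z)$. By
Lemma~\ref{lem:orders}, some average of these rules gives each pair at least
$c_*f_i(z)\hat x_i(z)$ in expectation. After scaling down any pair that receives
more, we have an XP rule with
\[
0\le x_i(\vv)\le\hat x_i(v_i)
\qquad\text{and}\qquad
\E_{\vv_{-i}}[x_i(\vv)]=c_*\hat x_i(v_i).
\]

Let $\alpha_i(\vv)=x_i(\vv)/\hat x_i(v_i)$, with $\alpha_i(\vv)=c_*$ when
$\hat x_i(v_i)=0$. Charge the perceived payment
$q_i(\vv)=\alpha_i(\vv)\hat q_i(v_i)$. All interim allocations and interim
perceived payments are $c_*$ times those of the optimal Bayesian auction, so BIC
holds. The utility at $\vv$ is
$\alpha_i(\vv)\,(v_i\hat x_i(v_i)-\hat q_i(v_i))\ge0$, so IR holds. By
\eqref{eq:chord} and \eqref{eq:brm}, revenue is at least $c_*\BRM$.

Example~\ref{ex:kink} shows that $c_*$ cannot be increased.
\end{proof}

\begin{corollary}\label{cor:binary}
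If each bidder has at most one positive type, then $\RRM\ge c_*\BRM$. No larger
constant holds for all such instances.
\end{corollary}

\begin{proof}
Take any IR and XP auction. Give nothing to bidders of type zero, and raise each
perceived payment to $v_ix_i(\vv)$. These are Myerson payments, so the result is
IC and IR. Revenue has not decreased, so $\RRM=\HRM$. The instances in
Example~\ref{ex:kink} have one positive type per bidder.
\end{proof}

\section{Robust Revenue with Many Types}\label{sec:robust}

When bidders have several positive types, the auction in
Theorem~\ref{thm:hybrid} need not be IC. We now give two allocation rules that
satisfy the conditions of Lemma~\ref{lem:increments}. The first does well when
the expected shares $m_i$ are concentrated on a few bidders, and the second does
well when they are not. We measure concentration by
\[
\Phi=\sum_i\phi(m_i),\qquad\text{where}\quad
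\phi(t)=-\ln(1-t)-t=\sum_{k\ge2}\frac{t^k}k
\]
and $\phi(1)=\infty$.

\subsection{Allocating the Whole Good}

\begin{lemma}\label{lem:whole}
Let $c=\big(1-\prod_i(1-m_i)\big)/\sum_im_i$. Then $\RRM\ge c\,\BRM$. Moreover,
$c\ge1-e^{-1-\Phi}$.
\end{lemma}

\begin{proof}
We may discard bidders with $m_i=0$. Let each bidder claim the good independently
with probability $\hat x_i(v_i)$. Give it to the first claimant in a fixed order.

A prefix $A$ wins with probability $1-\prod_{i\in A}(1-m_i)$. The ratio of this
probability to $\sum_{i\in A}m_i$ is a weighted average, over $i\in A$, of the
probability that no one before $i$ makes a claim. That probability is
non-increasing along the order, so the ratio is at least $c$.

By Lemma~\ref{lem:orders}, under some random order each bidder $i$ wins with
probability at least $c\,m_i$. Her expected share at $\vv$ has the form
$\hat x_i(v_i)\alpha_i(\vv_{-i})$, with $0\le\alpha_i\le1$ and
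$\E[\alpha_i]\ge c$. So Lemma~\ref{lem:increments} applies.

Finally, $c=(1-e^{-m-\Phi})/m$, where $m=\sum_im_i\le1$. For fixed $\Phi$, the
numerator is concave in $m$ and non-negative at zero. Hence
$c\ge1-e^{-1-\Phi}$.
\end{proof}

\begin{corollary}\label{cor:two}
With two bidders and any number of types, $\RRM\ge\frac34\BRM$. No larger
constant holds for all such instances.
\end{corollary}

\begin{proof}
Here $c=1-m_1m_2/(m_1+m_2)\ge1-(m_1+m_2)/4\ge3/4$. Example~\ref{ex:kink} with
$n=2$ gives the matching bound.
\end{proof}

\subsection{Allocating Two Halves}

When $\Phi$ is small, Lemma~\ref{lem:whole} gives little more than $1-1/e$. The
rule wastes supply, because two bidders who each need only half of the good may
both claim all of it. Our second rule lets bidders claim halves.

Bidder $i$ holds a \textbf{low ticket} $L_i$ with probability
$\min\{2\hat x_i(v_i),1\}$. She holds a \textbf{high ticket} $H_i$ with
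probability $(2\hat x_i(v_i)-1)^+$. Draws are independent across bidders, and a
bidder who holds $H_i$ necessarily holds $L_i$. Let $\ell_i$ and $h_i$ be the
unconditional probabilities of holding the two tickets. Then $h_i\le\ell_i$ and
$\ell_i+h_i=2m_i$.

Border's inequalities imply that high tickets are scarce.

\begin{lemma}\label{lem:scarce}
$\sum_ih_i\le1-\ln2+2\sum_im_i^2$.
\end{lemma}

\begin{proof}
Let $s_i(\omega)$ be bidder $i$'s interim allocation at quantile $\omega$. It is
non-increasing, so $s_i(\omega)\le m_i/\omega$. Apply \eqref{eq:border} to the
events $\{\omega_i\le\pi_i\}$. Then use the inequality
$2(1-e^{-t})\le1-\ln2+t$, with $t=-\sum_i\ln(1-\pi_i)$. This gives
\[
\sum_i\int_0^{\pi_i}\Big(2s_i(\omega)-\frac1{1-\omega}\Big)d\omega\le1-\ln2
\]
for all $\pi_1,\dots,\pi_n\in[0,1)$. The integrands are decreasing, so the same
bound holds for the sum of the integrals of their positive parts over $(0,1)$.

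With $y=2m_i$, we have
\[
(2s_i(\omega)-1)^+-\Big(2s_i(\omega)-\frac1{1-\omega}\Big)^+
\le\min\Big\{\frac\omega{1-\omega},\Big(\frac y\omega-1\Big)^+\Big\}.
\]
The integral of the right-hand side over $(0,1)$ is at most
\[
\int_0^{y/(1+y)}\frac{\omega\,d\omega}{1-\omega}
+\int_{y/(1+y)}^y\Big(\frac y\omega-1\Big)d\omega
=(1+y)\ln(1+y)-y\le\frac{y^2}2 .
\]
Summing over the bidders completes the proof.
\end{proof}

Fix an order of all $2n$ tickets. At most two held tickets will win, and each
winning ticket earns half of the good. A held low ticket $L_i$ wins in exactly
the following cases:
\begin{enumerate}
\item[(a)] no ticket held by another bidder precedes it;
\item[(b)] exactly one such ticket precedes it, and that ticket is low;
\item[(c)] exactly one such ticket precedes it, that ticket is a high ticket
$H_j$, and $L_j$ is preceded by a held ticket $L_k$ with $k\notin\{i,j\}$.
\end{enumerate}
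Only the first two held low tickets can win. Any remaining halves go to the held
high tickets, in order.

Whether $L_i$ wins does not depend on whether bidder $i$ also holds $H_i$. This
property will give us the increments required by Lemma~\ref{lem:increments}. The
restriction in (c) protects a high ticket that comes early in the order.

For a prefix $A$ of the order, let $I=\{i:H_i\in A,\ L_i\notin A\}$. Among the
held tickets in $A$, let $Z$ count those of bidders in $I$, and let $Y$ count the
rest.

\begin{lemma}\label{lem:tickets}
At least $\min\{2,Y\}+\one_{Y=0,\,Z\ge1}$ tickets in $A$ win.
\end{lemma}

\begin{proof}
We first show that the earliest held ticket always wins. If it is low, it wins by
(a). If it is a high ticket $H_j$, it wins unless two low tickets do. Suppose
that $L_i$ and $L_k$ both win, where $L_i$ precedes $L_k$. They are the first two
held low tickets. If $k\ne j$, then $L_k$ is preceded by two tickets of other
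bidders, $H_j$ and $L_i$, so it loses. If $k=j$, then $L_i$ is preceded by $H_j$
and fails (c), so it loses. Either way we have a contradiction. This proves the
lemma when $Y\le1$.

Now let $Y\ge2$. Let $w$ be the number of winning low tickets, and let $r$ be the
number of held high tickets in $A$. It suffices to show that every winning low
ticket lies in $A$, and that $w+r\ge2$. The holder of any high ticket counted by
$Y$ also holds a low ticket in $A$. So there are two cases.

\emph{At least two low tickets in $A$ are held.} Let $L_i$ and $L_k$ be the first
two, in that order. No other low ticket can win, and every ticket that precedes
either of them lies in $A$. If $r=0$, both win. If $r\ge2$, there is nothing to
prove. So let $r=1$, and let $H_j$ be the held high ticket in $A$. If $j=k$, then
$L_k$ wins by (b). If $j=i$, then $L_i$ wins by (a). Otherwise $L_k$ precedes
$L_j$, so $L_i$ wins by (a) or (c).

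\emph{Exactly one low ticket $L_i$ in $A$ is held.} Since $Y\ge2$, the ticket
$H_i$ is also held and lies in $A$. Every other held low ticket comes after both
$L_i$ and $H_i$, and loses. Either $r\ge2$, or else $r=1$ and $L_i$ wins by (a).
\end{proof}

We can now combine the two rules.

\begin{theorem}\label{thm:general}
For any number of independent bidders with finite type spaces and convex
increasing perceived payments,
\[
\RRM\ge\frac{13}{20}\,\BRM .
\]
The constant $13/20$ cannot be replaced by any number larger than $c_*$.
\end{theorem}

\begin{proof}
The last claim follows from Example~\ref{ex:kink}. If $\Phi\ge0.05$, the bound
follows from Lemma~\ref{lem:whole}, because $e^{-1.05}<0.35$.

So assume that $\Phi<0.05$. Then $\sum_im_i^2<0.1$. Also, every $m_i<0.29$,
because $\phi(0.29)>0.05$. Lemma~\ref{lem:scarce} gives $\sum_ih_i<0.51$. Since
$\phi(t)/t^2$ is increasing and $\ell_i\le2m_i<0.58$,
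\begin{equation}\label{eq:phi}
\sum_i\phi(\ell_i)\le\frac{\phi(0.58)}{0.58^2}\cdot4\sum_im_i^2<0.342 .
\end{equation}

Fix an order of the tickets and a prefix $A$, and define
\[
\nu=\sum_{i:\,L_i\in A}\ell_i,\qquad
\eta=\sum_{i:\,L_i,H_i\in A}h_i,\qquad
\beta=\sum_{i\in I}h_i .
\]
The expected number of held tickets in $A$ is $\nu+\eta+\beta$. We have
$\eta+\beta\le0.51$. Since $h_i\le\ell_i$, we also have
$\nu+\eta+2\beta\le2\sum_im_i\le2$.

The variables $Y$ and $Z$ depend on disjoint sets of bidders. So by
Lemma~\ref{lem:tickets}, the expected number of winning tickets in $A$ is at least
\begin{equation}\label{eq:wins}
\E[\min\{2,Y\}]+\Pr[Y=0]\Pr[Z\ge1].
\end{equation}

To bound the first term, replace each bidder's contribution to $Y$ by the sum of a
Poisson$(1)$ number of independent copies of it. This preserves its mean. It
does not decrease its expected excess over any threshold, because
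$(\sum_ky_k-t)^+\ge\sum_k(y_k-t)^+$ for $t,y_k\ge0$. As in the proof of
Lemma~\ref{lem:overflow}, it therefore does not increase $\E[\min\{2,Y\}]$. After
all replacements, the total is zero with probability $e^{-\nu}$, and one with
probability $(\nu-\eta)e^{-\nu}$. Hence
\[
\E[\min\{2,Y\}]\ge2-(2+\nu-\eta)e^{-\nu}.
\]

For the second term, $\Pr[Z\ge1]\ge1-e^{-\beta}\ge0.78\beta$, since
$\beta\le0.51$. By a union bound and by \eqref{eq:phi},
\[
\Pr[Y=0]=\prod_{i:\,L_i\in A}(1-\ell_i)\ge\max\{1-\nu,\ 0.71e^{-\nu}\}.
\]
So \eqref{eq:wins} is at least
\[
2-(2+\nu-\eta)e^{-\nu}+\beta\max\{0.78(1-\nu),\ 0.55e^{-\nu}\}.
\]
By Lemma~\ref{lem:calculus} in the appendix, this is at least
$0.65(\nu+\eta+\beta)$.

By Lemma~\ref{lem:orders}, there is a random order under which each $L_i$ wins
with probability at least $0.65\ell_i$, and each $H_i$ with probability at least
$0.65h_i$. Let $\alpha_i^L(\vv_{-i})$ and $\alpha_i^H(\vv_{-i})$ be the
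probabilities that these tickets win when held. Neither depends on $v_i$. For
$L_i$, this is the property noted after the rule. For $H_i$, it holds because a
bidder with $H_i$ has both tickets. The expected shares are therefore
\[
x_i(\vv)=\min\{\hat x_i(v_i),\tfrac12\}\,\alpha_i^L(\vv_{-i})
+\big(\hat x_i(v_i)-\tfrac12\big)^+\alpha_i^H(\vv_{-i}).
\]
This rule is XP. The two coefficients are non-negative and non-decreasing in
$v_i$, and they sum to $\hat x_i(v_i)$. Each of $\alpha_i^L$ and $\alpha_i^H$ lies
in $[0,1]$, and has mean at least $0.65$ unless its coefficient is identically
zero. So Lemma~\ref{lem:increments} applies with $c=0.65$.
\end{proof}

\section{A Closed-Form Auction for Power Payments}\label{sec:closed}

We now turn to perceived payments $q_i(p)=p^d$, with $d\ge1$. When $d>1$,
inequality~\eqref{eq:chord} has slack, which we exploit.

The \textbf{ex-ante relaxation} maximizes the right-hand side of \eqref{eq:brm}
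over all monotone functions $\bar x_i:T_i\to[0,1]$ with
$\sum_i\E[\bar x_i(v_i)]\le1$. It is a concave maximization problem in
$\sum_iM_i$ variables, and its value $\XA$ is at least $\BRM$. Fix an optimal
solution, let $\bar m_i=\E[\bar x_i(v_i)]$, and discard bidders with
$\bar m_i=0$. Define
\begin{equation}\label{eq:closed}
r_j(\tau)=1-\bar x_j(v_j)\,\frac{1-e^{-\tau\bar m_j}}{\bar m_j},
\qquad
\alpha_i(\vv_{-i})=\int_0^1e^{-\tau\bar m_i}\prod_{j\ne i}r_j(\tau)\,d\tau .
\end{equation}

\begin{theorem}\label{thm:power}
Let $q_i(p)=p^d$ for all $i$, where $d\ge1$. The allocation rule
$x_i(\vv)=\bar x_i(v_i)\alpha_i(\vv_{-i})$, with Myerson payments, is IC, IR, and
XP. Its revenue is at least $\kappa_d\,\XA$, where
\[
\kappa_d=\frac1e\sum_{k\ge0}\frac1{k!\,(k+1)^{1/d}} .
\]
\end{theorem}

\begin{proof}
For $\tau\in[0,1]$, each $r_j(\tau)$ lies in $[0,1]$. So the rule is monotone,
and hence IC and IR. Since $r_i'(\tau)=-\bar x_i(v_i)e^{-\tau\bar m_i}$, the
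product rule gives $\sum_ix_i(\vv)=1-\prod_jr_j(1)\le1$.

Bidder $i$'s perceived payment is $\alpha_i(\vv_{-i})$ times her perceived payment
in the relaxation. So her actual payment is scaled by
$\alpha_i(\vv_{-i})^{1/d}$. By independence, it suffices to show that
$\E[\alpha_i^{1/d}]\ge\kappa_d$.

Given $\vv$, draw independent non-negative integers $K_j$ with
\[
\Pr[K_j=k\mid\vv]=\frac{\bar x_j(v_j)}{\bar m_j}\cdot
\frac{e^{-\bar m_j}\bar m_j^k}{k!},\qquad k\ge1,
\]
and with the remaining probability at zero. Then
$\E[(1-\tau)^{K_j}\mid\vv]=r_j(\tau)$. Unconditionally, the $K_j$ are independent
Poisson variables with means $\bar m_j$. Let $K_i'$ be a further independent
Poisson variable with mean $\bar m_i$, and let $K=K_i'+\sum_{j\ne i}K_j$. By
\eqref{eq:closed},
\[
\alpha_i(\vv_{-i})=\int_0^1\E[(1-\tau)^K\mid\vv_{-i}]\,d\tau
=\E\Big[\frac1{1+K}\Bigm|\vv_{-i}\Big].
\]
Jensen's inequality gives $\E[\alpha_i^{1/d}]\ge\E[(1+K)^{-1/d}]$. This is at
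least $\kappa_d$, because $K$ is Poisson with mean at most one.
\end{proof}

The first seven terms of the series give $\kappa_2>0.773$. Together with
Example~\ref{ex:quadratic}, this yields the following.

\begin{corollary}\label{cor:quadratic}
For $q_i(p)=p^2$, the supremum of $\BRM/\RRM$ over all numbers of bidders and all
independent, finitely supported type distributions lies strictly between $1.10$
and $1.294$.
\end{corollary}

\begin{remark}\label{rem:barrier}
Against the ex-ante relaxation, $\kappa_d$ is the best possible constant. Let each
of $n$ bidders have value $1$ with probability $1/n$, and value $0$ otherwise.
Then $\XA\ge1$. When $k\ge1$ bidders have value $1$, IR and XP limit revenue to
$k^{1-1/d}$, and when none does, revenue is zero. So
$\limsup_{n}\RRM\le e^{-1}\sum_{k\ge1}k^{1-1/d}/k!=\kappa_d$. Since
$\kappa_1=1-1/e$, Theorems~\ref{thm:hybrid} and~\ref{thm:general} would be false
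with $\XA$ in place of $\BRM$.
\end{remark}

\begin{remark}
The two proportional heuristics for the robust problem in~\cite{GOS16} have no
constant-factor guarantee, even with one bidder and $q(p)=p^2$. If her types
$\epsilon$ and $1$ are equally likely, allocating in proportion to values earns
$\sqrt\epsilon$, while $\RRM\ge1/2$. If her type is $z>1$ with probability $1/z$,
and $1$ otherwise, then the low type has virtual value zero. Allocating in
proportion to positive virtual values then earns $z^{-1/2}$, while $\RRM\ge1$.
\end{remark}

\section{Conclusion and Future Work}

For independent bidders with finite type spaces and convex perceived payments, we
determined the worst-case price of ex-post individual rationality. We also
determined the worst-case price of robustness when there are two bidders, and
when each bidder has at most one positive type. In general, the price of
robustness lies between $1/c_*\approx1.390$ and $20/13\approx1.538$.

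We conjecture that $1/c_*$ is the true value, so that dominant strategies add
nothing to the worst-case cost of individual rationality. It would suffice to
carry out the rationing of Section~\ref{sec:ir} while respecting the bounds on
increments in Lemma~\ref{lem:increments}. The exact ratio for quadratic payments
is also open. Finally, the auctions in Sections~\ref{sec:ir} and~\ref{sec:robust}
come from a separation argument, and we have not studied the complexity of
computing them.

\appendix

\section{A Numerical Inequality}

\begin{lemma}\label{lem:calculus}
Let $\nu,\eta,\beta\ge0$ satisfy $\eta+\beta\le0.51$ and $\nu+\eta+2\beta\le2$.
Then
\[
2-(2+\nu-\eta)e^{-\nu}+\beta\max\{0.78(1-\nu),\ 0.55e^{-\nu}\}
\ge0.65(\nu+\eta+\beta).
\]
\end{lemma}

\begin{proof}
Let $F(\nu)=2-(2+\nu)e^{-\nu}-0.65\nu$. This function is concave on $[0,\infty)$,
with $F(0)=0$ and $F(0.6)>0.183$.

Suppose that $\nu\le0.6$. Since $e^{-\nu}\ge0.78(1-\nu)$, the left-hand side minus
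the right-hand side is at least
\[
F(\nu)-0.51\big(0.65-0.78(1-\nu)\big)^+ .
\]
This is concave in $\nu$. It is zero at $\nu=0$, and it exceeds $0.183-0.173$ at
$\nu=0.6$. So it is non-negative.

Now suppose that $\nu\ge0.6$. It suffices to show that
\[
G=2-(2+\nu-\eta-0.55\beta)e^{-\nu}-0.65(\nu+\eta+\beta)\ge0 .
\]
We have $\partial^2G/\partial\nu^2=-(\nu-\eta-0.55\beta)e^{-\nu}\le0$. So we need
only check $\nu=0.6$ and $\nu=2-\eta-2\beta$. At $\nu=0.6$,
\[
G\ge F(0.6)-0.51\,(0.65-0.55e^{-0.6})>0.183-0.178>0 .
\]

When $\nu=2-\eta-2\beta$, the function $G$ is affine on each segment along which
$\nu$ is constant. So its minimum is attained on a side of the triangle
$\{\eta,\beta\ge0,\ \eta+\beta\le0.51\}$. On the three sides, we have
\begin{align*}
\beta=0:&\quad G=0.7-2\nu e^{-\nu}, && 1.49\le\nu\le2,\\
\eta=0:&\quad G=1.35-0.325\nu-(1.45+1.275\nu)e^{-\nu}, && 0.98\le\nu\le2,\\
\eta+\beta=0.51:&\quad G=1.6685-0.65\nu-(2.1605+0.55\nu)e^{-\nu}, && 0.98\le\nu\le1.49.
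\end{align*}
The first expression is increasing. The other two are concave, because
$(a+b\nu)e^{-\nu}$ is convex wherever $a+b\nu\ge2b$. So the minimum is attained at
a vertex. At $(\eta,\beta)=(0,0)$, $(0.51,0)$, and $(0,0.51)$, the value of $G$
exceeds $0.158$, $0.028$, and $0.018$, respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alaei}
S.~Alaei.
Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers.
\emph{SIAM Journal on Computing}, 43(2), 2014.

\bibitem{ABT}
R.~Arratia, A.~D. Barbour, and S.~Tavar\'e.
\emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}.
European Mathematical Society, 2003.

\bibitem{BLMS}
A.~Belloni, G.~Lopomo, L.~M. Marx, and R.~Steri.
Budget-constrained procurement. Working paper, 2018.

\bibitem{Border}
K.~C. Border.
Implementation of reduced form auctions: A geometric approach.
\emph{Econometrica}, 59(4), 1991.

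\bibitem{CVZ}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention
resolution schemes. \emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem{Edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem{FV}
U.~Feige and J.~Vondr\'ak.
Approximation algorithms for allocation problems: Improving the factor of $1-1/e$.
In \emph{FOCS}, 2006.

\bibitem{FH}
Y.~Feng and J.~D. Hartline.
An end-to-end argument in mechanism design (prior-independent auctions for
budgeted agents). In \emph{FOCS}, 2018.

\bibitem{FHL}
Y.~Feng, J.~D. Hartline, and Y.~Li.
Selling to non-linear agents: A demand-based auction. arXiv:2003.00545.

\bibitem{GGKMS}
A.~Gershkov, J.~K. Goeree, A.~Kushnir, B.~Moldovanu, and X.~Shi.
On the equivalence of Bayesian and dominant strategy implementation.
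\emph{Econometrica}, 81(1), 2013.

\bibitem{GOS16}
A.~Greenwald, T.~Oyakawa, and V.~Syrgkanis.
Optimal auctions with convex perceived payments. arXiv:1601.07163, 2016.

\bibitem{GOS17}
A.~Greenwald, T.~Oyakawa, and V.~Syrgkanis.
Simple vs optimal mechanisms in auctions with convex payments.
arXiv:1702.06062, 2017.

\bibitem{LS}
E.~Lee and S.~Singla.
Optimal online contention resolution schemes via ex-ante prophet inequalities.
arXiv:1806.09251, 2018.

\bibitem{MV}
A.~M. Manelli and D.~R. Vincent.
Bayesian and dominant-strategy implementation in the independent private-values
model. \emph{Econometrica}, 78(6), 2010.

\bibitem{Myerson}
R.~B. Myerson.
Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{Yan}
Q.~Yan.
Mechanism design via correlation gap. In \emph{SODA}, 2011.

\bibitem{Zhang}
M.~Zhang.
Optimal contests with incomplete information and convex effort costs.
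\emph{Theoretical Economics}, 19:95--129, 2024.

\end{thebibliography}

\end{document}
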